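# Stable Duality for All Right-Hand Sides: A Classification of Linear Inequality Systems in Superreflexive Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finitely many linear inequalities, the duality theorem of linear programming needs no constraint qualification. We determine all systems $Ax\le b$ that share this property, where $A$ is a continuous linear map from a Banach space $X$ into a superreflexive Banach function space $Y$ over a $\sigma$-finite measure, for instance $L^p$ or $\ell^p$ with $1<p<\infty$. We prove that stable duality holds at every feasible $b$ if and only if the cone $A(X)+Y_+$ is the solution set of finitely many pointwise inequalities, each linking finitely many values of $b$ with comparable weights. These are also exactly the systems that have Lagrange multipliers at optimal solutions for all data, and exactly those that satisfy Hoffman's error bound with a constant independent of $b$. As applications, we obtain a converse to the interior-point condition for nonlocal constraints over atomless measures, and a block decomposition of two-sided systems in $\ell^p$. The classification fails in $L^1$, and the equivalence with Hoffman's bound fails in spaces of continuous functions.

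**Keywords:** stable duality, Lagrange multipliers, infinite linear programming, Hoffman's bound, circuits, Banach function spaces.

**AMS Subject Classification:** 90C05, 90C46, 90C48, 46E30.

## 1 Introduction

Let $A:X\to Y$ be a continuous linear map from a Banach space into a space of functions ordered pointwise. The system $Ax\le b$ is solvable exactly when $b$ belongs to the cone $P:=A(X)+Y_+$. *Stable duality* holds at $b\in P$ if

$$\sup\{c(x)\mid Ax\le b\}=\min\{v(b)\mid v\in Y'_+,\ A^*v=c\},\quad\forall c\in X',\tag{1.1}$$

where $\min\emptyset=+\infty$. There are two classical reasons for (1.1). One is an interior-point condition, such as $b\in\operatorname{int}P$ [2, 18, 21]. The other is polyhedrality [12, 13, 15], which works for every feasible $b$. Burachik, Jeyakumar and Wu [6] showed that stable duality is equivalent to a weak* closure condition, and that both reasons lead to that condition. For a fixed $b$, the closure condition is more general than either. Even in finite dimensions, such conditions need not yield a linear error bound [5]. This leaves a basic question: which operators $A$ behave like finite matrices, in the sense that (1.1) holds for all data?

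We answer this question when $Y$ is a superreflexive Banach function space over a $\sigma$-finite measure. Theorem 4.1 shows that (1.1) holds for all $b\in P$ if and only if $P$ has a finite description, which on a standard Borel space reads

$$P=\Big\{b\in Y\ \Big|\ \sum_{j=1}^{m_i}a_{ij}(s)\,b(\tau_{ij}(s))\ge0\ \text{ for a.e. }s\in D_i,\quad i=1,\dots,n\Big\}.\tag{1.2}$$

For each $i$, the $\tau_{ij}$ are nonsingular injections with disjoint ranges, and the positive weights $a_{ij}$ are comparable in the sense of Definition 2.1. The case $n=0$ is the interior-point condition $P=Y$. The case of a finite underlying set is ordinary linear programming. Thus, once $b$ is allowed to vary, stable duality always comes from a pointwise combination of the two classical reasons.

To reach (1.2) we assume only that optimal solutions, when they exist, have Lagrange multipliers. No bound on the multipliers is assumed. Such a bound, and with it Hoffman's error bound, is part of the conclusion.

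The closest earlier work concerns Hoffman's bound [12]. Its dual expression through bounded multipliers is well known [7, 17], and formulas for its constant are available for semi-infinite systems [8]. See [3] for multiplier rules and error bounds at a fixed right-hand side, and [4] for semi-infinite duality over spaces of right-hand sides. In finite dimensions, Hoffman's bound can be derived from decompositions into circuits [10, 19], and we borrow that idea for the sufficiency proof. The main work here is the converse. We must show that circuits exist, although the measure may have no atoms, and that they fall into finitely many families. To our knowledge, this has not been done before.

Section 2 fixes the terminology. Section 3 derives (1.2) from the multiplier rule. Section 4 completes the classification and gives applications and counterexamples.

## 2 Preliminaries: Cycles and Pointwise Inequalities

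Throughout, $X$ is a real Banach space and $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space. Null sets are ignored, and $\nu$ is a probability measure equivalent to $\mu$. Except in Examples 4.2 and 4.3, $Y$ is a **superreflexive Banach function space**: an order ideal of measurable functions, with a complete superreflexive lattice norm, containing a strictly positive function $e$. We write $Y(J)$ for the functions in $Y$ supported in $J$.

We use the following standard facts [14, Sections 1.b, 1.c and 1.f]. The dual $Y'$ is a space of the same kind, with $v(y)=\int vy\,d\mu$. Both norms are order continuous, so $\|y1_S\|\to0$ as $\nu(S)\to0$. Bounded increasing sequences converge in norm. Since $Y'$ has nontrivial type and cotype, there are numbers $\theta_m\to0$ such that all disjointly supported $z_1,\dots,z_m\in Y'$ satisfy

$$\min_j\|z_j\|\le\theta_m\Big\|\sum_jz_j\Big\|,\qquad\Big\|\frac1m\sum_jz_j\Big\|\le\theta_m\max_j\|z_j\|.\tag{2.1}$$

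We also need the following observation:

$$v_n\ge0,\ v_n(e)\to0\ \Longrightarrow\ \|v_n1_{\Omega\setminus S_n}\|\to0\text{ for some sets }S_n\text{ with }\nu(S_n)\to0.\tag{2.2}$$

Indeed, take $S_n=\{v_n>\varepsilon_ne'\}$, where $e'\in Y'$ is strictly positive and $\varepsilon_n^2=v_n(e)+1/n$.

Let $A:X\to Y$ be continuous and linear. After scaling, $\|A\|\le1$. Put $A_Jx=1_JAx$ and

$$F(b)=\{x\mid Ax\le b\},\qquad M_b=\{(A^*v,\alpha)\mid v\in Y'_+,\ \alpha\ge v(b)\}.$$

The **multiplier rule** holds at $x\in F(b)$ if the normal cone is given by

$$N_{F(b)}(x)=\{A^*v\mid v\in Y'_+,\ v(b-Ax)=0\}.$$

**Lemma 2.1** [6, Theorem 3.2] *Let $b\in P$ and let $f:X\to\mathbb R$ be continuous and convex. Then $\operatorname{Epi}f^*+M_b$ is weak\* closed if and only if*

$$\inf_{x\in F(b)}\{f(x)+x^*(x)\}=\max_{v\in Y'_+}\{-f^*(-x^*-A^*v)-v(b)\},\quad\forall x^*\in X'.\tag{2.3}$$

*In particular, (1.1) holds if and only if $M_b$ is weak\* closed.*

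The next lemma records two consequences of the Robinson–Ursescu open mapping theorem [18, 20]. For (b), note that $\|A^*v\|+v(b)$ is the support function of $b-A(B_X)-Y_+$ at $v\ge0$.

**Lemma 2.2** *(a) If a continuous linear map sends a closed convex cone in a Banach space onto a Banach space $L$, then there is $\kappa$ such that every $l\in L$ has a preimage in the cone of norm at most $\kappa\|l\|$.*

*(b) A function $b\in Y_+$ lies in $\operatorname{int}P$ if and only if $\inf\{\|A^*v\|+v(b)\mid v\ge0,\ \|v\|=1\}>0$.*

A **cycle** is a function $w\in Y'_+$ with $A^*w=0$. The cycles form the dual cone $Z$ of $P$, so

$$\operatorname{cl}P=\{b\mid w(b)\ge0,\ \forall w\in Z\}.$$

A set is **cyclic** if it contains the support of a nonzero cycle. A function $v\in Y'_+$ is **reduced** if it dominates no nonzero cycle. Every $v\in Y'_+$ is the sum of a cycle and a reduced function: maximize $w(e)$ over the weakly compact set of cycles $w\le v$.

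A **layered set** is a non-null set $U$, with a finite partition into layers $U_1,\dots,U_m$ and a $\sigma$-algebra $\mathcal A$ of measurable subsets of $U$. We require that, for each $j$, the map $E\mapsto E\cap U_j$ be an isomorphism from the measure algebra of $\mathcal A$ onto that of $U_j$. For a measurable function $h$, we write $L_jh$ for the unique $\mathcal A$-measurable function on $U$ that agrees with $h$ on $U_j$.

**Definition 2.1** A **pointwise inequality** consists of a layered set and a function $w\in Y'_+$ with support $U$ such that, for some constant $d$,

$$\|tw\|\le d\,\|tw1_{U_j}\|\quad\text{for all }j\text{ and all bounded }\mathcal A\text{-measurable }t\ge0.\tag{2.4}$$

A function $b\in Y$ satisfies the inequality if $\int_Ewb\,d\mu\ge0$ for all $E\in\mathcal A$. A cone in $Y$ is **pointwise polyhedral** if it is the solution set of finitely many, possibly zero, pointwise inequalities.

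On a standard Borel space, the layers are linked by nonsingular bijections $\tau_j:U_1\to U_j$. The inequality then reads $\sum_ja_j(s)b(\tau_j(s))\ge0$ a.e., where $a_j=(w\circ\tau_j)\,d(\mu\circ\tau_j)/d\mu$. If $Y=L^p$ and the $\tau_j$ preserve measure, (2.4) says that the ratios $a_j/a_k$ are bounded.

In $\ell^p$, the pointwise polyhedral cones are the sets $\{b\mid Wb\ge0\}$ where, for some $d$, each row and each column of the matrix $W$ has at most $d$ nonzero entries, all lying in $[1/d,1]$. To see this, split the rows of such a matrix into finitely many classes of disjointly supported rows of equal size.

## 3 Lagrange Multipliers and Circuits

In this section we assume that the multiplier rule holds for all data. By translation, this means

$$N_{F(b)}(0)=\{A^*v\mid v\ge0,\ v(b)=0\},\quad\forall b\in Y_+.\tag{K}$$

Taking $b=e1_{\Omega\setminus J}$ shows that the cone $C(J):=A^*(Y'_+(J))$ is weak* closed for every measurable $J$. Our first step is a uniform estimate on small sets.

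**Lemma 3.1** *There are $\delta,H>0$ such that*

$$\|v\|\le H\|A^*v\|\tag{3.1}$$

*for every reduced $v$ with $\nu(\operatorname{supp}v)<\delta$.*

**Proof.** *Step 1: a local bound on some multiplier.* Let

$$\mathcal G=\{(b,c)\in Y_+\times X'\mid c\in N_{F(b)}(0)\}.$$

By (K), $\mathcal G$ is the intersection over $k\in\mathbb N$ of the relatively norm open sets

$$\{(b,c)\in Y_+\times X'\mid \exists v\ge0:\ \|A^*v-c\|<1/k,\ v(b)<1/k\}.$$

Hence $\mathcal G$ is a Baire space. It is also the union of the closed sets

$$\mathcal G_n=\{(b,A^*v)\mid b\ge0,\ v\ge0,\ \|v\|\le n,\ v(b)=0\}.$$

So there are $(b_0,c_0)\in\mathcal G$, $\rho>0$ and $n$ such that $\mathcal G\cap O\subset\mathcal G_n$, where

$$O=\{(b,c)\mid\|b-b_0\|<\rho,\ \|c-c_0\|<\rho\}.$$

*Step 2: a local bound on every reduced multiplier.* Let $b\ge0$, let $v$ be reduced with $v(b)=0$, and put $c=A^*v$. We show that $(b,c)\in O$ implies $\|v\|\le n$.

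Fix $y\in Y_+$ and $\tau>0$. The set $F=F(b+\tau^2y)$ contains $0$, and $c\le\tau^2v(y)$ on it. Apply Ekeland's principle to $\psi(x)=\tau\|x\|-c(x)$. It gives a point $x_\tau\in F$ with $\psi(x_\tau)\le0$ that minimizes $\psi+\tau\|\cdot-x_\tau\|$ on $F$. In particular, $\|x_\tau\|\le\tau v(y)$.

By the subdifferential sum rule, there are $j\in\partial\|\cdot\|(x_\tau)$ and $j'\in B_{X'}$ with

$$c_\tau:=c-\tau j-\tau j'\in N_F(x_\tau).$$

Since $j(x_\tau)=\|x_\tau\|$, we have $c_\tau(x_\tau)\le c(x_\tau)\le\tau^2v(y)$.

Put $b_\tau=b+\tau^2y-Ax_\tau$. Then $(b_\tau,c_\tau)\in\mathcal G\cap O$ for small $\tau$. So there is $u_\tau\ge0$ with $\|u_\tau\|\le n$, $A^*u_\tau=c_\tau$ and $u_\tau(b_\tau)=0$. It satisfies

$$\tau^2u_\tau(y)\le u_\tau(b+\tau^2y)=c_\tau(x_\tau)\le\tau^2v(y).$$

Letting $\tau\to0$, we find a point $u$ of the weakly compact convex set

$$Q=\{u\ge0\mid\|u\|\le n,\ A^*u=c\}$$

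with $u(y)\le v(y)$. As $y\in Y_+$ was arbitrary, separation gives $v\in Q+Y'_+$. Thus $v-u$ is a cycle for some $u\in Q$. Since $v$ is reduced, $v=u$.

*Step 3: a small correction.* Choose a reduced $v_0$ with $A^*v_0=c_0$ and $v_0(b_0)=0$. For a measurable set $S$, let $h_S$ maximize $h(e)$ over the weakly compact set

$$\{h\mid0\le h\le v_0,\ -A^*h\in C(S)\}.$$

We claim that $\|h_S\|\to0$ as $\nu(S)\to0$. It suffices to treat sets with $\nu(S_k)\le2^{-k}$ for which $h_{S_k}$ converges weakly to some $h$.

Put $R_k=\bigcup_{l\ge k}S_l$. For every $k$ we have $-A^*h\in C(R_k)$, say $-A^*h=A^*u_k$ with $u_k\in Y'_+(R_k)$. Choose numbers $\beta_k\downarrow0$ with $\beta_k>0$ and $\beta_ku_k(e)\to0$. Let $b=\beta_ke$ on $R_k\setminus R_{k+1}$, and $b=e$ outside $R_1$. Then $b$ is strictly positive and $u_k(b)\to0$, so $-A^*h\in N_{F(b)}(0)$.

By (K), this normal cone is $\{0\}$. Hence $h$ is a cycle below $v_0$, and $h=0$. The claim follows from (2.2) and $h_{S_k}\le v_0$.

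*Step 4: conclusion.* Choose $\delta$ so that $\nu(S)<\delta$ implies $\|b_01_S\|<\rho$ and $\|h_S\|<\rho/2$. Let $v$ be reduced and supported in such a set $S$, with $\|A^*v\|\le\rho/2$.

The function $v'=(v_0-h_S)+v$ is reduced. Indeed, a cycle below it splits as $w_1+w_2$, with $0\le w_1\le v_0-h_S$ and $0\le w_2\le v$. Then $-A^*w_1\in C(S)$, so $w_1=0$ by the choice of $h_S$. Hence $w_2$ is a cycle below $v$, and $w_2=0$.

Step 2, applied to $v'$ and $b_01_{\Omega\setminus S}$, gives $\|v\|\le\|v'\|\le n$. By homogeneity, (3.1) holds with $H=2n/\rho$. □

Lemma 3.1 and (2.2) together give:

$$\text{no reduced unit vectors }v_n\text{ satisfy both }\|A^*v_n\|\to0\text{ and }v_n(e)\to0.\tag{3.2}$$

**Lemma 3.2** *(a) If $J$ is the support of a cycle, then $C(J)=(\ker A_J)^\perp$, and the sets $A_J(X)$ and $P_J:=A_J(X)+Y_+(J)$ are closed.*

*(b) The cone $P$ is closed.*

**Proof.** (a) Pairing with the cycle shows that $A_Jx\le0$ implies $A_Jx=0$. So the polar of the weak* closed cone $C(J)$ is $\ker A_J$, and $C(J)=(\ker A_J)^\perp$. Lemma 2.2(a) now gives

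$$\operatorname{dist}(x,\ker A_J)\le\kappa\|(A_Jx)^+\|.$$

Thus $A_J$ has closed range. If $A_Jx_n\le b_n\to b$, then $(A_Jx_n)$ is bounded. Any weak cluster point lies in $A_J(X)$ and below $b$. Hence $P_J$ is closed.

(b) Let $\Omega_0$ be the largest support of a cycle. Put $\Omega_1=\Omega\setminus\Omega_0$ and $X_0=\ker A_{\Omega_0}$, and let $A_1:X_0\to Y(\Omega_1)$ be the restriction of $A$.

For $b\in Y_+(\Omega_1)$ we have $F(b)\subset X_0$. Extending functionals from $X_0$ to $X$ and restricting multipliers to $\Omega_1$, we see that $A_1$ satisfies (K).

If $v_1$ is a cycle of $A_1$, then $-A^*v_1\in X_0^\perp=C(\Omega_0)$. So $v_1$ is dominated by a cycle of $A$, which forces $v_1=0$. By weak compactness and (3.2) applied to $A_1$, the norm $\|A_1^*v\|$ is bounded away from zero on nonnegative unit vectors. Lemma 2.2(b) gives

$$A_1(X_0)+Y_+(\Omega_1)=Y(\Omega_1).$$

Now let $b\in\operatorname{cl}P$. By (a), there is $x_0$ with $Ax_0\le b$ on $\Omega_0$. Choose $x_1\in X_0$ with $Ax_1\le b-Ax_0$ on $\Omega_1$. Then $x_0+x_1\in F(b)$. □

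A **circuit** is a layered set $U$, together with a cycle $w$ of support $U$, such that the cycles supported in $U$ are exactly the functions $tw\in Y'$ with $t\ge0$ and $\mathcal A$-measurable. Every non-null $E\in\mathcal A$ is again a circuit, called a **subcircuit**. Removing a layer from a circuit leaves a set that is not cyclic.

**Lemma 3.3** *Every cyclic set contains a circuit.*

**Proof.** Let $J$ be cyclic, and take $\delta,H$ from Lemma 3.1. It is enough to consider two cases.

**Case 1: $J$ has no cyclic subset of $\nu$-measure less than $\delta$.** The set $B$ of cycles $r$ supported in $J$ with $r(e)=1$ is bounded. Otherwise there are unit cycles $r_n$ supported in $J$ with $r_n(e)\to0$. For the sets $S_n$ of (2.2), the functions $r_n1_{S_n}$ are eventually reduced. Then

$$\|r_n1_{S_n}\|\le H\|r_n1_{\Omega\setminus S_n}\|\to0,$$

a contradiction.

So $B$ is weakly compact. By compactness and Zorn's lemma, we may assume that $J$ is a minimal cyclic set. Every $r\in B$ then has support $J$.

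For nonzero $b\in Y_+(J)$ it follows that $\min_{r\in B}r(b)>0$. Since $P_J$ is closed, $b$ lies in the interior of $P_J$ in $Y(J)$. The image of $P_J$ in the Banach space $Y(J)/A_J(X)$ is therefore a closed cone whose nonzero points are all interior. This cone is neither $\{0\}$ nor the whole space. In dimension at least two the complement of the origin is connected, so the quotient is one-dimensional. Thus the cycles supported in $J$ are the nonnegative multiples of a single cycle $w$.

As $C(J)$ is a subspace, every $u\in Y'_+(J)$ is dominated by a cycle supported in $J$, hence by a multiple of $w$. This forces $J$ to be a finite union of atoms. Otherwise we could choose disjoint non-null $E_n\subset J$ with $\|w1_{E_n}\|\le4^{-n}$ and take $u=\sum2^nw1_{E_n}$. With its atoms as layers, $J$ is a circuit.

**Case 2: $\nu(J)<\delta$.** We work inside $J$. Here the support of a reduced function $v$ is not cyclic. Indeed, if a cycle $r$ is supported there, then the functions $r\wedge nv$ are reduced and converge to $r$, so (3.1) gives $r=0$.

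Call disjoint sets $U_1,\dots,U_m$ *tight* if their union $U$ is cyclic but no $U\setminus U_j$ is. For a cycle $r$ supported in $U$, apply (3.1) to $r1_{U\setminus U_j}$. With $d=1+H$, this gives

$$\|r\|\le d\,\|r1_{U_j}\|,\quad j=1,\dots,m.\tag{3.3}$$

By (2.1), $1\le d\theta_m$, so $m$ is bounded. The single set $J$ is tight, so we can fix a tight family with $m$ maximal. Shrinking its members preserves tightness as long as the union stays cyclic. All cycles below are supported in $U$.

*Splitting.* Let $r$ be a cycle and $V\subset U_j$. We claim that $r=r'+r''$, where $r'$ is a cycle vanishing on $U_j\setminus V$ and $r''$ is a cycle vanishing on $V$.

Subtract from $r$ a maximal cycle of the first kind, and then a maximal cycle of the second kind. The remainder $z$ is a cycle, and both $z1_{U\setminus V}$ and $z1_{U\setminus(U_j\setminus V)}$ are reduced. If $z\ne0$, intersect the sets $V$, $U_j\setminus V$ and $U_i$ ($i\ne j$) with $\operatorname{supp}z$. This gives a tight family with $m+1$ members, which is impossible.

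Repeated splitting, approximation by simple functions and weak compactness now give the following *lowering property*: if $0\le u\le r1_{U_j}$, then some cycle $r'\le r$ satisfies $r'1_{U_j}=u$.

*Removing branches.* Fix $i\ne j$. Consider cycles $r_1,\dots,r_n$ that have the same restriction $u\ne0$ to $U_i$ and disjoint restrictions to $U_j$. By (3.3) and (2.1), their average $\bar r$ satisfies

$$\|u\|\le\|\bar r\|\le d\|\bar r1_{U_j}\|\le d^2\theta_n\|u\|.$$

So $n$ is bounded, and we take it maximal. Replace $U_i$ by $\operatorname{supp}u$, and $U_j$ by $U_j\cap\operatorname{supp}r_1$.

In the new family, two cycles $r',r''$ that are disjoint on $U_j$ are also disjoint on $U_i$. Otherwise we could lower $r',r'',r_2,\dots,r_n$ to the common nonzero restriction $u\wedge r'\wedge r''$, contradicting the maximality of $n$ in the old family.

This property survives further shrinking. Arrange it for all ordered pairs $(i,j)$, and then shrink $U$ to the support of a nonzero cycle $w$. Now cycles that are disjoint on one $U_j$ are disjoint everywhere.

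*The $\sigma$-algebra.* Let $\mathcal A=\{E\subset U\mid w1_E\text{ is a cycle}\}$. This class is closed under complements in $U$ and under monotone limits.

Given $E\in\mathcal A$ and a cycle $r$, split $r=r'+r''$ along $V=E\cap U_1$. On $U_1$, and hence everywhere, $r'$ is disjoint from $w1_{U\setminus E}$ and $r''$ is disjoint from $w1_E$. So $r1_E=r'$ is a cycle. It follows that $\mathcal A$ is closed under intersections, and is a $\sigma$-algebra.

Splitting $w$ along any $V\subset U_j$ gives two disjoint cycles, so $V=E\cap U_j$ for some $E\in\mathcal A$. If $E\in\mathcal A$ and $E\cap U_j$ is null, then $E$ is null by tightness. Thus $U$ is a layered set.

Every $tw\in Y'$ with $\mathcal A$-measurable $t\ge0$ is a cycle, by order continuity. Conversely, let $r$ be a cycle and put $t=\min_jL_j(r/w)$. Then $r-tw$ is a cycle. Its restriction to $E_j=\{t=L_j(r/w)\}\in\mathcal A$ is a cycle that vanishes on $U_j$, and so is zero. The sets $E_j$ cover $U$, so $r=tw$. □

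Let $\Omega_a$ be the union of the atoms of $\mu$. The isomorphisms between layers preserve atoms. Hence every circuit has either a subcircuit made of finitely many atoms or subcircuits of arbitrarily small measure.

**Lemma 3.4** *After changing $\delta$ and $H$, inequality (3.1) holds for all reduced $v$ with $\nu(\operatorname{supp}v\setminus\Omega_a)<\delta$.*

**Proof.** Otherwise there are reduced unit vectors $v_n$ with $\|A^*v_n\|\to0$ and $\nu(\operatorname{supp}v_n\setminus\Omega_a)\to0$. We may assume that they converge weakly to some $w$. Then $w$ is a cycle supported in $\Omega_a$, and $w\ne0$ by (3.2).

By Lemma 3.3, some nonzero cycle $r$ is supported on finitely many atoms of $\operatorname{supp}w$. Since $v_n\to w$ on each atom, $v_n$ eventually dominates a positive multiple of $r$. This is a contradiction. □

Fix these new constants, put $d=1+H$, and call $S$ **admissible** if $\nu(S\setminus\Omega_a)<\delta$. Every cyclic set contains an admissible circuit. Admissible circuits satisfy (3.3), so by (2.1) they have at most $m_0$ layers, for some fixed $m_0$.

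By Zorn's lemma, choose a maximal family $\mathcal C=\{(U^k,\mathcal A_k,w_k)\}$ of admissible circuits such that $U^k\cap U^l$ is not cyclic for $k\ne l$. By maximality,

$$\text{every cyclic set contains a subcircuit of a member of }\mathcal C.\tag{3.4}$$

**Lemma 3.5** *The family $\mathcal C$ is countable, and $\sum_k1_{U^k}\le D$ for some constant $D$. The functions $w_k1_E$, with $E\in\mathcal A_k$, generate $Z$ as a closed convex cone.*

**Proof.** Suppose that $U^1,\dots,U^M$ contain a common non-null set $G$. We may assume that $G$ lies in a single layer of each $U^k$, and that $G$ is an atom or is atomless. For $V\subset G$, let $V^k\in\mathcal A_k$ be the set whose trace on that layer is $V$. Put $\pi_{kj}(V)=V^k\cap U^k_j$. Each $\pi_{kj}$ is an isomorphism from the measure algebra of $G$ onto that of $\pi_{kj}(G)$.

Suppose two of these maps differ, say $\pi(V_0)\setminus\pi'(V_0)$ is non-null. Choose $V\subset V_0$ with $\pi(V)=\pi(V_0)\setminus\pi'(V_0)$. Then $\pi(V)$ and $\pi'(V)$ are disjoint. After shrinking $G$ finitely many times, any two of the maps therefore coincide or have disjoint ranges. Shrinking once more in the atomless case, we may assume that $\bigcup_kG^k$ is admissible.

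Each $G^k$ is now a union of at most $m_0$ cells from one disjoint family, and $G$ is one of these cells. The $G^k$ are distinct, because they are cyclic while their pairwise intersections are not.

Fix $n\ge2$ with $Hd\theta_n<1$. By the sunflower lemma [11], if $M$ exceeds a bound depending only on $m_0$ and $n$, then $n$ of the sets $G^k$ have all pairwise intersections equal to one set $Q$. This set contains $G$ and is not cyclic.

Let $u=1_G\min_kw_k$. On each of these $n$ sets take the cycle $r_k$ that equals $u$ on $G$. By (3.3), $\|r_k\|\le d\|u\|$. If $\bar r$ is the average of the $r_k$, then $\bar r1_Q$ is reduced. Lemma 3.4 and (2.1) give

$$\|u\|\le\|\bar r1_Q\|\le H\|\bar r1_{\Omega\setminus Q}\|\le Hd\theta_n\|u\|,$$

a contradiction. So $M$ is bounded by a constant $D$. Consequently $\sum_k\nu(U^k)\le D$, and $\mathcal C$ is countable.

For the last assertion, let $w\in Z$. Let $r$ maximize $r(e)$ among the elements $r\le w$ of the generated cone. If $r\ne w$, then by (3.4) the support of $w-r$ contains a subcircuit of some $U^k$. On that circuit $U^k$, the function

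$$w_k\min_jL_j\big((w-r)/w_k\big)$$

is nonzero, lies in the generated cone and is at most $w-r$. This contradicts the choice of $r$. □

**Proposition 3.1** *If (K) holds, then $P$ is pointwise polyhedral.*

**Proof.** By Lemmas 3.2(b) and 3.5,

$$P=\Big\{b\ \Big|\ \int_Ew_kb\,d\mu\ge0\ \text{ for all }k\text{ and all }E\in\mathcal A_k\Big\}.\tag{3.5}$$

We regroup these conditions into finitely many pointwise inequalities.

For a measurable set $S$, let $h_k(S)$ be the smallest member of $\mathcal A_k$ containing $S\cap U^k$, and put $\Gamma(S)=\bigcup_kh_k(S)$. Then $\Gamma(S)$ is disjoint from $S'$ if and only if $\Gamma(S')$ is disjoint from $S$. Also,

$$1_{h_k(S)}\le\sum_jL_j1_S.$$

Consequently, if a sequence $(S_i)$ covers each point at most $\beta$ times, then $(h_k(S_i))_i$ does so at most $m_0\beta$ times, and $(\Gamma(S_i))_i$ at most $Dm_0\beta$ times.

Fix $m\le m_0$. Call $(k,E)$ a *piece* if $U^k$ has $m$ layers and $E$ is a subcircuit of $U^k$. In round $i=1,2,\dots$, choose a maximal family of pieces such that:

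- $E$ is disjoint from every $E'$ for which $(k,E')$ was chosen in an earlier round;
- $\Gamma(E)$ is disjoint from $E'$ for any two distinct pieces $(k,E)$ and $(k',E')$ of the family.

Each such family is disjoint, hence countable. Let $S_i$ be its union. The sets $S_i$ cover each point at most $D$ times.

Suppose a piece $(k,E)$ is still entirely unused after $R$ rounds. By maximality, every subcircuit of $E$ meets $\Gamma(S_i)$ for each $i\le R$. Thus $E\subset h_k(\Gamma(S_i))$ for $i\le R$, which gives $R\le D^2m_0^2$. So finitely many rounds exhaust all the $U^k$ with $m$ layers.

Each non-null $S_i$ is a layered set, obtained by joining the layers and the $\sigma$-algebras of its pieces. A convergent sum of positive multiples of the functions $w_k1_E$ gives a cycle $w$ with support $S_i$.

Removing a layer from $S_i$ leaves a set that is not cyclic. Otherwise, by (3.4), the remaining set contains a subcircuit $E''$ of some $U^l$. This subcircuit meets one of the pieces $E$. The non-null subcircuit $h_l(E\cap E'')$ lies in $E''\cap\Gamma(E)$, so it misses all the other pieces. It is therefore contained in $E$ with one layer removed, which is impossible.

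Finally, split $S_i$ into finitely many admissible members of its $\sigma$-algebra: its atomic part, and finitely many sets of measure less than $\delta$. On each of them, the argument for (3.3) gives (2.4). We obtain finitely many pointwise inequalities as $i$ and $m$ vary. By countable additivity, they are equivalent to the conditions in (3.5). □

## 4 Stable Duality and Pointwise Polyhedral Cones

We no longer assume (K). The converse of Proposition 3.1 rests on the following decomposition.

**Proposition 4.1** *If $P$ is pointwise polyhedral, then there is $H$ such that every $v\in Y'_+$ dominates a cycle $w'$ with $\|v-w'\|\le H\|A^*v\|$.*

**Proof.** Let $(U^i,\mathcal A_i,w_i)$, $i=1,\dots,n$, be the inequalities defining $P$, and put $\Omega_0=\bigcup_iU^i$. Define the closed convex cones

$$K_i=\{tw_i\in Y'\mid t\ge0\text{ is }\mathcal A_i\text{-measurable}\}.$$

Their sum is closed, by weak compactness, because each summand is dominated by the sum. The bipolar theorem gives $Z=K_1+\dots+K_n$.

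For $z\in Y'_+$, put $z_i=w_i\sum_jL_j(z/w_i)$, using the layers of $U^i$. By (2.4) and monotone convergence, there is a constant $\kappa$ such that

$$z_i\in K_i,\qquad z_i\ge z\ \text{ on }U^i,\qquad\Big\|\sum_iz_i\Big\|\le\kappa\|z\|.\tag{4.1}$$

We first show that every $b\in P$ admits some $x'\in F(b)$ with $\|x'\|\le C\|b\|$, for a fixed $C$. Write $b=Ax+s$ with $s\ge0$. For $z\in Y'_+$, (4.1) gives

$$z(s1_{\Omega_0})\le\sum_iz_i(s)=\sum_iz_i(b)\le\kappa\|z\|\|b\|.$$

So $\|s1_{\Omega_0}\|\le\kappa\|b\|$. The function

$$b'=b-s1_{\Omega_0}=Ax+s1_{\Omega\setminus\Omega_0}$$

belongs to the closed subspace $L=P\cap(-P)$. The map $(x,s)\mapsto Ax+s$ sends the closed cone $\{(x,s)\in X\times Y_+\mid Ax+s\in L\}$ onto $L$. Lemma 2.2(a) provides $x'$ with $Ax'\le b'\le b$ and $\|x'\|\le C\|b\|$.

For $v\ge0$, it follows that

$$\operatorname{dist}(v,Z)=\sup\{-v(b)\mid b\in P,\ \|b\|\le1\}\le C\|A^*v\|.$$

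Choose a nearest cycle $w=\sum_ir_i$, with $r_i\in K_i$. Put $z=(w-v)^+$ and $s_i=r_i\wedge z_i\in K_i$. Then

$$\sum_is_i\ge\sum_i(r_i\wedge z)\ge w\wedge z=z.$$

Hence $w'=\sum_i(r_i-s_i)$ is a cycle with $w'\le w-z\le v$. By (4.1),

$$\|v-w'\|\le(1+\kappa)\|v-w\|\le(1+\kappa)C\|A^*v\|.\qquad\square$$

**Theorem 4.1** ***(Classification of Systems with Stable Duality)*** *Let $X$ be a Banach space, let $Y$ be a superreflexive Banach function space over a $\sigma$-finite measure, and let $A:X\to Y$ be continuous and linear. The following statements are equivalent.*

*(i) Stable duality (1.1) holds at every $b\in P$.*

*(ii) $M_b$ is weak\* closed for every $b\in P$.*

*(iii) The multiplier rule holds at every $x\in F(b)$, for every $b\in P$.*

*(iv) There is $H$ such that $\operatorname{dist}(x,F(b))\le H\|(Ax-b)^+\|$ for all $x\in X$ and $b\in P$.*

*(v) The cone $P=A(X)+Y_+$ is pointwise polyhedral.*

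**Proof.** [(i)⟺(ii)] This is Lemma 2.1.

[(i)⟹(iii)] Apply (1.1) to $c\in N_{F(b)}(x)$.

[(iii)⟹(v)] This is Proposition 3.1.

[(v)⟹(ii), (iv)] Let $b\in P$. Subtracting a cycle from $v$ does not change $A^*v$ and does not increase $v(b)$. By Proposition 4.1, every $(c,\alpha)\in M_b$ is therefore represented by some $v$ with $\|v\|\le H\|c\|$. So $M_b$ meets each closed ball in a weak* compact set. The Krein–Šmulian theorem gives (ii), and hence (1.1).

If $\|c\|\le1$ and $\sup_{F(b)}c$ is finite, choose a dual solution with $\|v\|\le H$. Then

$$c(x)-\sup_{F(b)}c=v(Ax-b)\le H\|(Ax-b)^+\|.$$

Taking the supremum over these $c$ gives (iv).

[(iv)⟹(iii)] If $c\in N_{F(b)}(\bar x)$, then $c(x-\bar x)\le H\|c\|\,\|(Ax-b)^+\|$ for all $x$. The chain rule for continuous convex functions gives $c=A^*v$, where $v$ is a subgradient of $y\mapsto H\|c\|\,\|y^+\|$ at $A\bar x-b$. Such a $v$ is nonnegative and satisfies $v(b-A\bar x)=0$. □

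The same class of systems arises for a fixed nonlinear objective, such as the squared norm in Hilbert space best approximation.

**Corollary 4.1** ***(Stable Duality for Convex Programs)*** *Let $f:X\to\mathbb R$ be continuous, convex and Gâteaux differentiable at some point. Then (2.3) holds for every $b\in P$ if and only if $P$ is pointwise polyhedral.*

**Proof.** If $P$ is pointwise polyhedral, then $M_b=\operatorname{Epi}\delta_{F(b)}^*$ by (1.1). As $f$ is continuous,

$$\operatorname{Epi}f^*+M_b=\operatorname{Epi}(f+\delta_{F(b)})^*.$$

This set is weak* closed, so Lemma 2.1 applies.

Conversely, let $f$ be differentiable at $x_0$. Let $b\ge0$ and $c\in N_{F(b)}(0)$, and put $x^*=-c-f'(x_0)$. Then $x_0$ minimizes $f+x^*$ on $F(b+Ax_0)$. A dual solution $v$ in (2.3) satisfies $v(b)=0$ and $f'(x_0)+x^*+A^*v=0$. Thus $A^*v=c$, and (K) holds. □

The classification can also be used near a single right-hand side. When the constraints have no dependencies of small support, it shows that the interior-point condition is necessary.

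**Corollary 4.2** ***(Necessity of the Interior-Point Condition)*** *Suppose that $\mu$ is atomless and that $\inf\{\nu(\operatorname{supp}w)\mid w\in Z,\ w\ne0\}>0$, with $\inf\emptyset=+\infty$. Let $\bar x\in F(\bar b)$. The following statements are equivalent.*

*(i) For all $b$ near $\bar b$ with $\bar x\in F(b)$, the multiplier rule holds at $\bar x$.*

*(ii) $\bar b\in\operatorname{int}P$.*

**Proof.** The implication (ii)⟹(i) is classical [18, 21]. For the converse, translate so that $\bar x=0$, and let (i) hold for $\|b-\bar b\|<\rho$.

If $\|\bar b1_J\|<\rho$, then $A_J$ satisfies (K). Indeed, given $b\in Y_+(J)$, apply (i) to

$$\lambda b+(\bar b+\lambda e)1_{\Omega\setminus J}$$

with $\lambda>0$ small. The resulting multipliers are supported in $J$. Hence $P_J$ is pointwise polyhedral. Any pointwise inequality in its description would give nonzero cycles of arbitrarily small support. So there is none, and $P_J=Y(J)$. By Lemma 2.2(b), $A^*$ is bounded below on $Y'_+(J)$.

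If (ii) fails, Lemma 2.2(b) gives unit vectors $v_n\ge0$ with $\|A^*v_n\|\to0$ and $v_n(\bar b)\to0$. Apply (2.2) on $\{\bar b>0\}$, with $\bar b$ in place of $e$. Pass to a subsequence with $\sum\nu(S_n)$ so small that

$$J=\{\bar b=0\}\cup\bigcup_nS_n$$

satisfies $\|\bar b1_J\|<\rho$. Then $\|v_n1_J\|\to1$ and $\|A^*(v_n1_J)\|\to0$, a contradiction. □

**Example 4.1** Let $1<p<\infty$ and $\varepsilon\ge0$. Let $S$ be a bounded integral operator on $L^p(0,1)$ with an a.e. positive kernel. Consider the mixed control–state constraints

$$-u\le b_1,\qquad\varepsilon u+Su\le b_2.$$

A nonzero cycle $(v_1,v_2)$ satisfies $v_1=\varepsilon v_2+S^*v_2>0$ a.e., so Corollary 4.2 applies. Here

$$P=\{(b_1,b_2)\mid b_2+\varepsilon b_1+Sb_1\ge0\}$$

has empty interior. Consequently, given any feasible point, an arbitrarily small $L^p$ change of the bounds makes it optimal for some linear objective that has no multiplier in $L^{p'}\times L^{p'}$.

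Two-sided systems are more rigid still. For $p=2$, the next result is related to the study of Riesz frames in [1, 9].

**Corollary 4.3** ***(Two-Sided Systems)*** *Let $1<p<\infty$, and let $B:X\to\ell^p$ be continuous and linear. Stable duality holds for all feasible systems $-b_2\le Bx\le b_1$ with $b_1,b_2\in\ell^p$ if and only if $\mathbb N$ has a partition into blocks $I_k$ of bounded size such that*

$$B(X)=\{y\in\ell^p\mid y|_{I_k}\in V_k\text{ for all }k\}.$$

*Here the $V_k\subset\mathbb R^{I_k}$ are subspaces for which the ratios of nonzero entries of minimal-support vectors in $V_k^\perp$ are bounded in absolute value, uniformly in $k$.*

**Proof.** Put $Ax=(Bx,-Bx)$. Under stable duality, $P=\{b\mid Wb\ge0\}$ for a matrix $W$ as in Section 2.

Call a finitely supported $r\in\ker B^*$ a *relation*. Each row $(w_1,w_2)$ of $W$ gives a relation $w_1-w_2$. Since $y\in B(X)$ exactly when $(y,-y)\in P$, the space $B(X)$ is the annihilator of the relations. It is therefore also the annihilator of the nonzero relations of minimal support.

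For such a relation $r$, the cycle $(r^+,r^-)$ spans an extreme ray of $Z$. Every cycle is a convergent nonnegative combination of rows of $W$, so $(r^+,r^-)$ is a multiple of a row. The minimal relations thus have bounded size and bounded ratios, and each index lies in boundedly many of their supports.

Being equal or lying in a common minimal support is an equivalence relation on indices [16, Section 4.1]. Its classes have bounded size, and they are the required blocks.

Conversely, take as rows the unit vector pairs $(e_i,e_i)$ and the normalized pairs $(r^+,r^-)$, where $r$ ranges over the minimal-support vectors of the spaces $V_k^\perp$. By the finite Farkas lemma and conformal decomposition [19], these rows describe solvability in each block. A blockwise solution lies between $-b_2$ and $b_1$, and so belongs to $\ell^p$. Hence $P$ is pointwise polyhedral. □

The last two examples show that the assumption on $Y$ cannot simply be dropped.

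**Example 4.2** Let $Y=L^1(0,1)$, let $X$ be the subspace of functions with integral zero, and let $A$ be the inclusion. Then $P=\{b\mid\int b\ge0\}$. The only cycles are the nonnegative constants, so $P$ is not pointwise polyhedral.

Nevertheless, (iv) of Theorem 4.1 holds with $H=2$. For $x\in X$ and $b\in P$, choose $\lambda\in[0,1]$ so that $x\wedge b+\lambda(b-x)^+$ has integral zero. This function is feasible and lies within $2\|(x-b)^+\|$ of $x$.

**Example 4.3** Let $f:[0,1]\to\{-1,1\}$ be measurable and take each value on a set of positive measure in every interval. Put

$$X=\Big\{x\in C[0,1]\ \Big|\ \int fx=0\Big\},\qquad Y=C[0,1]^2,\qquad Ax=(x,-x).$$

Stable duality holds for every feasible system $\alpha\le x\le\beta$. Extend the objective to a measure $m$. If $\alpha=\beta$, the Jordan decomposition of $m$ solves the dual.

If $\alpha\ne\beta$, a feasible point can be moved within the bounds by small bumps that change $\int fx$ in either direction. So there is a scalar multiplier $\lambda$ for the constraint $\int fx=0$. The Jordan decomposition of $m-\lambda f\,dt$ then solves the dual.

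However, (iv) of Theorem 4.1 fails. Let $g$ be the tent function of height one on an interval of length $\ell$, chosen so that $\{f=-1\}$ occupies less than one eighth of the interval. By the density theorem, $\ell$ can be arbitrarily small. If $|z|\le g$ and $\|z-g\|_\infty\le1/4$, then

$$\int fz>\ell/2-\ell/4-\ell/4=0.$$

So $g$ has distance at least $1/4$ from the solutions in $X$ of $-g\le x\le g$. But $g$ lies within $O(\ell)$ of a point of $X$, and that point has residual $O(\ell)$.

We do not know whether (iii) implies (iv) in Theorem 4.1 when $Y=L^1$.

## References

[1] J. Antezana, G. Corach, M. Ruiz and D. Stojanoff, Weighted projections and Riesz frames, *Linear Algebra Appl.*, 402 (2005), 367–389.

[2] H. Attouch and H. Brézis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam, 1986, 125–133.

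[3] D. Azé, Characterizations of the Lagrange–Karush–Kuhn–Tucker property, Optimization Online, 2014.

[4] A. Basu, K. Martin and C. T. Ryan, Strong duality and sensitivity analysis in semi-infinite linear programming, arXiv:1510.07531.

[5] H. H. Bauschke, J. M. Borwein and P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.*, 7 (2000), 395–412.

[6] R. S. Burachik, V. Jeyakumar and Z.-Y. Wu, Necessary and sufficient conditions for stable conjugate duality, *Nonlinear Anal.*, 64 (2006), 1998–2006.

[7] J. V. Burke and P. Tseng, A unified analysis of Hoffman's bound via Fenchel duality, *SIAM J. Optim.*, 6 (1996), 265–282.

[8] J. Camacho, M. J. Cánovas and J. Parra, From calmness to Hoffman constants for linear semi-infinite inequality systems, arXiv:2107.10000.

[9] P. G. Casazza, Characterizing Hilbert space frames with the subframe property, *Illinois J. Math.*, 41 (1997), 648–666.

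[10] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

[11] P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.*, 35 (1960), 85–90.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

[13] A. D. Ioffe, Regular points of Lipschitz functions, *Trans. Amer. Math. Soc.*, 251 (1979), 61–69.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[15] K. F. Ng and W. Song, Fenchel duality in infinite-dimensional setting and its applications, *Nonlinear Anal.*, 55 (2003), 845–858.

[16] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[17] J. Peña, J. Vera and L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, arXiv:1905.02894.

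[18] S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.*, 1 (1976), 130–143.

[19] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, Chapel Hill, 1969, 104–127.

[20] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[21] J. Zowe and S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, *Appl. Math. Optim.*, 5 (1979), 49–62.
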